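# Sharp gap-free error bounds for randomized block Krylov trace and log-determinant estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized block Krylov estimators of Li and Zhu for the trace and log-determinant of Hermitian positive semi-definite matrices. For depth $q$ and block size $l>k$, their expected error is at most $1+\varepsilon$ times the error of the best rank-$k$ truncation. We prove expectation and concentration bounds in which $\varepsilon$ decays superexponentially in $q$ and depends neither on an eigenvalue gap nor on the order of the matrix. For every $l>k$, the best possible $\varepsilon$ is asymptotic to $\frac{e^{2k/l-1}}{2q}\left(\frac{k}{2ql}\right)^{2q}$ as $q\to\infty$. For $l\ge k+3$ we also determine it at every depth and every gap, up to a factor depending only on $k/l$.

**Keywords** Randomized algorithm · Krylov space method · Trace estimator · Log-determinant estimator · Harmonic Ritz value

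## 1 Introduction

In inverse problems and statistics one often needs $\operatorname{Tr}(A)$ or $\log\det(I+A)$ for a large Hermitian positive semi-definite matrix $A$ that is available only through matrix-vector products. Monte Carlo estimators [6] and their variance-reduced versions [2, 8] are one approach. Another, suited to decaying eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, is to compress $A$ to a small matrix $T$ and return $\operatorname{Tr}(T)$ and $\log\det(I+T)$. This paper concerns the second approach.

Saibaba et al. [15] built $T$ from $q$ steps of subspace iteration with $l=k+p$ Gaussian vectors, and Li and Zhu [7] used the whole block Krylov space. Both proved bounds of the form
$$\mathbb E[\operatorname{Tr}(A)-\operatorname{Tr}(T)]\le(1+\varepsilon)\sum_{j>k}\lambda_j ,$$
with analogues for the log-determinant. Their $\varepsilon$ grows linearly with $n$, and it decreases with $q$ only if $\gamma=\lambda_{k+1}/\lambda_k<1$.

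Later, Persson and Kressner [13] obtained $\varepsilon=\gamma^{2q-2}k/(p-1)$ for a Nyström estimator, and Persson, Meyer and Musco [14] showed how trace bounds pass to operator monotone functions. Persson, Chen and Musco [12] gave block Krylov bounds in terms of polynomials that separate the leading eigenvalues from the others. Recently, Epperly and Webber [3] found the exact worst case of the one-pass Nyström approximation.

Without a gap, the known Krylov rates are polynomial. The analysis of Musco and Musco [10] gives $\varepsilon=O(q^{-2}\log^2n)$; see [16] for explicit spectral norm bounds. The method of Bakshi et al. [1] uses $k\varepsilon^{-1/3}$ products up to logarithmic factors. Yuan et al. [18] proved superlinear convergence for decaying spectra.

The proofs in [7, 10, 12] keep only a $k$-dimensional part of the Krylov space, whereas the estimators use all of it. We show that if the space misses a leading eigenvector, it must collect a comparable amount of trace from the remaining eigenvalues, unless the sum of those eigenvalues is very large. This gives
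$$\varepsilon\le\frac{C_{k,p}}{4q}\Big(\frac{k}{2ql}\Big)^{2q}$$
for every matrix, with $C_{k,p}$ bounded by a polynomial in $l/p$. We also prove lower bounds, which identify the exact leading constant as $q\to\infty$ and as $l/k\to\infty$. They show that a gap changes the order of the worst case only when $\gamma$ is below about $2k/(ql)$.

Section 2 collects preliminaries. Section 3 states the bounds, compares them with those of [7], and proves the expectation and concentration bounds. Section 4 proves their sharpness, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Assumptions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{n\times n}$ be Hermitian positive semi-definite. Fix integers $k,p,q\ge1$ with $k<n$, and put
$$l=k+p,\quad m=2q,\quad \Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\quad\Lambda_2=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n),\quad\tau=\operatorname{Tr}(\Lambda_2).$$
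From now on $\gamma\in(0,1]$ is any number with $\lambda_{k+1}\le\gamma\lambda_k$, so $\gamma=1$ is always allowed. The matrix $\Omega\in\mathbb F^{n\times l}$ is standard Gaussian over $\mathbb F$, with rows $\omega_1,\dots,\omega_n$. For a matrix $G$ with $n$ rows, let
$$\mathcal K(G)=\operatorname{range}(AG,A^2G,\dots,A^qG).$$
We make no assumption on the dimension of this space.

A function $f:[0,\infty)\to[0,\infty)$ is called *admissible* if it is concave and $f(0)=0$. Such a function is nondecreasing, and $f(x)/x$ is nonincreasing.

### 2.2 Chebyshev polynomials

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, $j\ge1$. Their leading coefficients are $2^{j-1}$ and $2^j$. The squares of their positive zeros sum to at most $j/4$ and to exactly $(j-1)/4$, respectively. Factoring over the zeros gives, for $0<\eta\le1/4$,
$$T_{m-1}\Big(\frac1{2\sqrt\eta}\Big)\ge\frac{1-(m-1)\eta}{2\eta^{(m-1)/2}},\qquad 0<U_{m-1}\Big(\frac1{2\sqrt\eta}\Big)\le\frac{e^{-(m-2)\eta}}{\eta^{(m-1)/2}}.\tag{2.1}$$

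### 2.3 Gaussian random vectors

Write $\|X\|_{L^s}=(\mathbb E|X|^s)^{1/s}$ for $s\ge1$. If $w$ is a standard Gaussian row vector in $\mathbb F^b$, then $\|w\|^2$ has mean $b$ and $L^s$ norm at most $b+2s$.

**Lemma 2.1.** *Let $F\in\mathbb F^{b\times b}$ satisfy $y=|\det F|^{2/b}>0$. Let $z\ge\|wF\|^2$ be a random variable, and let $\sigma>0$. Then:*

(a) *$\|1/z\|_{L^s}\le 1/(y(b-2s))$ for $1\le s<b/2$;*

(b) *$\mathbb E[z/(1+\sigma z)]\ge by/(1+3\sigma by)$;*

(c) *$u=\mathbb E[1/(1+\sigma z)]$ satisfies $\sigma yu^2\le2\pi(1-u)$.*

*Proof.* Over either field, Minkowski's determinant inequality gives
$$\mathbb Ee^{-xz}\le\det(I+2xFF^*)^{-1/2}\le(1+2xy)^{-b/2}\qquad(x\ge0).$$
Both $z^{-s}$ and $1/(1+\sigma z)$ are positive mixtures of the functions $e^{-xz}$, so it suffices to treat $z=y\chi_b^2$. Part (a) follows from $\mathbb E(\chi^2_b)^{-s}=2^{-s}\Gamma(b/2-s)/\Gamma(b/2)$ and $\Gamma(x+s)\ge x^s\Gamma(x)$. Part (b) follows from the Cauchy–Schwarz inequality and $\mathbb Ez^2\le3(\mathbb Ez)^2$.

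By (b), $1-u\ge\min(1,\sigma y)/4$. Bounding the normal density by $(2\pi)^{-1/2}$ gives $u\le\sqrt{\pi/(2\sigma y)}$. Hence $\sigma yu^2\le\min(\sigma y,\pi/2)$, and (c) follows. ∎

We also use the following standard fact. If $G$ is an $N\times b$ standard Gaussian matrix with $N\ge b$, then $1/[(G^*G)^{-1}]_{ii}$ is the squared distance from column $i$ to the span of the other columns. Therefore
$$1/[(G^*G)^{-1}]_{ii}\ \text{ has the law of }\ \|w\|^2,\quad w\text{ standard Gaussian in }\mathbb F^{N-b+1}.\tag{2.2}$$

## 3 Algorithm and error analysis

### 3.1 Algorithm

**Algorithm 1** (randomized block Krylov space method [7]).

1. Form $(A\Omega,A^2\Omega,\dots,A^q\Omega)$.
2. Compute an orthonormal basis $Q$ of its range $\mathcal K(\Omega)$.
3. Return $T=Q^*AQ$.

We assume exact arithmetic and write $\operatorname{Err}_f=\operatorname{Tr}f(A)-\operatorname{Tr}f(T)$. The trace and log-determinant errors correspond to $f(x)=x$ and $f(x)=\log(1+x)$.

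### 3.2 Error bounds

Define
$$g(a)=(1-\sqrt a)^2\Big(\frac{ak}{(m-1)l}\Big)^{m-1},\qquad0\le a\le1 .$$
This function increases up to $a_0=(1-1/m)^2$ and then decreases. The rate in our bounds is
$$\varepsilon_q=\frac kl\,g(a_0)=\frac{(m-1)^{m-1}}{m^{2m}}\Big(\frac kl\Big)^m\le\frac1{4q}\Big(\frac k{2ql}\Big)^{2q}.$$
For integers $3\le d\le p$, put $R_d=(1+\beta)^4(1+\sqrt\beta+\beta)$, where $\beta=k/(p-d+1)$.

**Theorem 3.1** (Expectation bounds). *Let $p\ge1$. There is a constant $C_{k,p}=O((l/p)^8)$, depending only on $k$ and $p$, such that for all $A$, all $q\ge1$ and all admissible $f$,*
$$0\le\mathbb E\operatorname{Err}_f\le(1+C_{k,p}\,\varepsilon_q)\operatorname{Tr}f(\Lambda_2).\tag{3.1}$$
*For $p\ge3$ we take*
$$C_{k,p}=\min_{3\le d\le p}\frac{l^2R_d}{d(d-2)},$$
*which is $1+O((k/l)^{1/3})$ as $k/l\to0$. For $p\ge2$, also*
$$\mathbb E\operatorname{Err}_f\le\Big(1+\frac k{p-1}T_{2q-1}^{-2}(\gamma^{-1/2})\Big)\operatorname{Tr}f(\Lambda_2).\tag{3.2}$$

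**Theorem 3.2** (Concentration bounds). *Let $3\le d\le p$, $1\le s<d/2$ and $0<\delta<1$. With probability at least $1-\delta$, every admissible $f$ satisfies*
$$0\le\operatorname{Err}_f\le\Big(1+\delta^{-1/s}\min\Big\{\frac{l(l+2s)R_d}{d(d-2s)}\,\varepsilon_q,\ \frac{k(1+2s)}{p+1-2s}T_{2q-1}^{-2}(\gamma^{-1/2})\Big\}\Big)\operatorname{Tr}f(\Lambda_2).$$

The terms containing $T_{2q-1}$ come from the standard polynomial argument [5, 7, 12]. The new part is the bound by $\varepsilon_q$ and its sharpness. To state the latter, let
$$\varepsilon^*=\varepsilon^*(k,l,q,\gamma)=\sup\frac{\mathbb E[\operatorname{Tr}(A)-\operatorname{Tr}(T)]}{\operatorname{Tr}(\Lambda_2)}-1,$$
where the supremum is over all $n$ and all $A$ with $0<\lambda_{k+1}\le\gamma\lambda_k$. Put
$$\gamma_0=\frac{(2q-1)k}{q^2l}<1,\qquad a_\gamma=a_0\min\{1,\gamma/\gamma_0\},\qquad\varepsilon_q(\gamma)=\frac kl\,g(a_\gamma).$$

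**Theorem 3.3** (Sharpness). *The corresponding supremum for the log-determinant also equals $\varepsilon^*$. Moreover:*

(i) *If $p\ge3$, then $\frac89\,\varepsilon_q(\gamma)\le\varepsilon^*\le5C_{k,p}\,\varepsilon_q(\gamma)$ for all $q$ and $\gamma$.*

(ii) *If $\gamma\ge\gamma_0$, then $(1+k^2/(8l^2))^{-1}\varepsilon_q\le\varepsilon^*\le C_{k,p}\,\varepsilon_q$. In this range $\varepsilon^*/\varepsilon_q\to1$ as $k/l\to0$, uniformly in $q$.*

(iii) *For fixed $k\ge1$, $p\ge1$ and $\gamma\in(0,1]$,*
$$\varepsilon^*\sim e^{2k/l}\varepsilon_q\sim\frac{e^{2k/l-1}}{2q}\Big(\frac k{2ql}\Big)^{2q}\qquad(q\to\infty).$$

For comparison, we recall the expectation bounds of Li and Zhu.

**Theorem 3.4** [7]. *Suppose that $p\ge2$, $\gamma=\lambda_{k+1}/\lambda_k<1$ and $\dim\mathcal K(\Omega)=ql$. Put $\varepsilon_{\rm LZ}=\gamma\,T_{q-1}^{-2}(2/\gamma-1)\,C_{ge}$, where*
$$C_{ge}=\frac{e^2l\,(\sqrt{n-k}+\sqrt l+\sqrt2)^2}{(p^2-1)\,(2\pi(p+1))^{1/(p+1)}}.$$
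*Then the expected trace error is at most $(1+\varepsilon_{\rm LZ})\tau$. The expected log-determinant error is at most $\log\det(I+\Lambda_2)+\log\det(I+\varepsilon_{\rm LZ}\Lambda_2)$.*

We have $C_{ge}>k/(p-1)$ and $T_{2q-1}(\gamma^{-1/2})\ge\gamma^{-1/2}T_{q-1}(2/\gamma-1)$. So Theorem 3.1 is always tighter for the trace. It is also tighter for the log-determinant whenever its excess $\varepsilon$ is at most $1$, because then $\varepsilon\log(1+x)\le\log(1+\varepsilon x)$. Table 1 evaluates the three bounds for a small gap.

**Table 1.** The excess $\varepsilon$ for $n=3000$, $k=30$, $p=10$ and $\gamma=0.9$. The last row holds for all $n$ and $\gamma$.

| | $q=3$ | $q=4$ | $q=5$ |
|---|---|---|---|
| Theorem 3.4 | $1.8\cdot10^3$ | $5.4\cdot10^2$ | $1.5\cdot10^2$ |
| (3.2) | $4.7\cdot10^{-1}$ | $1.3\cdot10^{-1}$ | $3.7\cdot10^{-2}$ |
| (3.1) | $2.9\cdot10^{-1}$ | $3.3\cdot10^{-4}$ | $2.5\cdot10^{-7}$ |

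### 3.3 Proofs of Theorems 3.1 and 3.2

If $\tau=0$, the errors vanish almost surely, so assume $\tau>0$. By unitary invariance of $\Omega$, we may take $A$ diagonal. Deleting its zero eigenvalues changes none of the quantities above, so we also take $A$ positive definite. Put
$$\Delta=\operatorname{Tr}(\Lambda_1)-\operatorname{Tr}(T).$$
This quantity may be negative. The first lemma adapts the argument of [14, Theorem 2.6] so that its sign is kept.

**Lemma 3.1.** *Let $f$ be admissible and put $\varphi=f(\lambda_k)/\lambda_k$. Then*
$$0\le\operatorname{Err}_f\le\operatorname{Tr}f(\Lambda_2)+\varphi\Delta\qquad\text{and}\qquad\varphi\tau\le\operatorname{Tr}f(\Lambda_2).$$

*Proof.* Let $\vartheta_1\ge\vartheta_2\ge\cdots$ be the eigenvalues of $T$, padded with zeros. Interlacing gives $\vartheta_j\le\lambda_j$, so $\operatorname{Err}_f\ge0$. Since $f(x)/x$ is nonincreasing, $f(\lambda_j)-f(\vartheta_j)\le\varphi(\lambda_j-\vartheta_j)$ for $j\le k$. For the same reason, $f(\vartheta_j)\ge\varphi\vartheta_j$ and $f(\lambda_j)\ge\varphi\lambda_j$ for $j>k$. Now sum over $j$. ∎

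It remains to bound $\Delta/\tau$. For a subspace with orthonormal basis $W$, we call the eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $(W^*A^{-1}W)^{-1}$, padded with zeros, its *harmonic Ritz values* (cf. [11]). They are the max–min values on that subspace of
$$\Theta(x)=\|x\|^2/(x^*A^{-1}x).$$
Hence they are monotone under inclusion of subspaces, and $\theta_j\le\lambda_j$.

Below, $\theta_j$ refers to $\mathcal K(\Omega)$. Put
$$\Sigma(t)=\sum_j\min(\theta_j,t),\qquad h_i=(QQ^*)_{ii},\qquad z_i=\frac{h_i}{1-h_i}=\sup_{0\ne x\in\mathcal K(\Omega)}\frac{|x_i|^2}{\sum_{j\ne i}|x_j|^2}\in[0,\infty].$$

**Lemma 3.2.** *Let $\Phi_i(t)=h_i(\lambda_i-t)^2/(\lambda_i-h_it)$ for $t<\lambda_i$, and $\Phi_i(t)=0$ otherwise. For every $t\ge0$,*
$$\operatorname{Tr}(T)\ge\Sigma(t)+\sum_{i\le k}\Phi_i(t).$$

*Proof.* Let $N$ be obtained from $(Q^*A^{-1}Q)^{-1}$ by replacing each eigenvalue $\theta_j$ with $\min(\theta_j,t)$. The matrix $A^{-1/2}Q(Q^*A^{-1}Q)^{-1}Q^*A^{-1/2}$ is an orthogonal projector, so $QNQ^*\preceq A$.

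Take $D=\operatorname{diag}(d_1,\dots,d_n)$ with $0\le d_i\le1$, and put $J=Q^*DQ$. Congruence with $(I-D)Q$ gives $(I-J)N(I-J)\preceq Q^*(I-D)A(I-D)Q$. Taking traces,
$$\operatorname{Tr}(T)-\operatorname{Tr}(N)\ge\sum_i\lambda_ih_i(2d_i-d_i^2)-\operatorname{Tr}\big(N(2J-J^2)\big).$$
Here $N\preceq tI$ and $2J-J^2\succeq0$. Also $\operatorname{Tr}(J)=\sum_id_ih_i$ and
$$\operatorname{Tr}(J^2)=\sum_{i,j}d_id_j|(QQ^*)_{ij}|^2\ge\sum_id_i^2h_i^2.$$
Therefore
$$\operatorname{Tr}(T)-\Sigma(t)\ge\sum_ih_i\big[2d_i(\lambda_i-t)-d_i^2(\lambda_i-h_it)\big].$$
Choose $d_i=(\lambda_i-t)/(\lambda_i-h_it)$ if $i\le k$ and $\lambda_i>t$, and $d_i=0$ otherwise. ∎

The next lemma produces the superexponential rate. It uses block bidiagonalization [4]. The use of determinants and of the arithmetic–geometric mean inequality to prove superlinear convergence is classical; see Winther [17] and Moret [9]. For a polynomial $P(x)=\sum_{j=1}^qx^jP_j$ with vector or matrix coefficients, write $P\circ G=\sum_jA^jGP_j$.

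**Lemma 3.3.** *Let $G\in\mathbb F^{n\times b}$. Let $\theta$ be the largest harmonic Ritz value of $\mathcal K(G)$, let $S$ be the sum of these values, and let $\lambda>\theta$.*

(a) *If $\dim\mathcal K(G)<qb$, there is a vector polynomial $P$ with $P\circ G=0$ and $P(\lambda)\ne0$.*

(b) *If $\dim\mathcal K(G)=qb$, there is a $b\times b$ polynomial $P$ such that $P\circ G$ has orthonormal columns and $y=|\det P(\lambda)|^{2/b}$ satisfies*
$$\frac\lambda y\le(\alpha e^{1-\alpha})^{1/b}\,\frac{\operatorname{Tr}(G^*AG)}b\Big(\frac S{(m-1)b\lambda}\Big)^{m-1}\Big(1-\frac\theta\lambda\Big)^{-2S/(b\theta)},\tag{3.3}$$
*where $\alpha=\max\{1,(m-1)b\theta/(4S)\}$.*

*Proof.* (a) Take a nonzero $P$ of least degree with $P\circ G=0$. If $P(\lambda)=0$, write $P(x)=(x-\lambda)\widetilde P(x)$. Then $\widetilde P\circ G\in\mathcal K(G)$ is nonzero by minimality, and it is annihilated by $A-\lambda I$. Its quotient $\Theta$ equals $\lambda>\theta$, a contradiction.

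(b) Let $W=(W_1,\dots,W_q)$ and $V=(V_1,\dots,V_q)$ be the orthonormal QR factors of $(AG,\dots,A^qG)$ and $(A^{1/2}G,\dots,A^{q-1/2}G)$. Then $A^{1/2}V=WB$ with $B=W^*A^{1/2}V$ block upper triangular. For $j<q$, the columns of $A^{1/2}W_j$ lie in the range of $(V_1,\dots,V_{j+1})$, so $B$ is block bidiagonal. Moreover $(W^*A^{-1}W)^{-1}=BB^*$. Thus $\|B\|_F^2=S$ and $\|B\|_2^2=\theta$.

Let $\widehat P$ be the monic polynomial of degree $q$ with $\widehat P\circ G=W_qH$, where
$$H=W_q^*A^qG=B_{qq}B_{q-1,q}^*\cdots B_{22}B_{12}^*B_{11}\,V_1^*A^{1/2}G,$$
and put $P=\widehat PH^{-1}$.

The $m-1$ blocks of $B$ in this product have $(m-1)b$ squared singular values in total, with sum $S$. The largest is at least $\theta/4$, since $\|B\|_2$ is at most twice the largest block norm. Its ratio to the mean is therefore at least $\alpha$. Apply $x\le e^{x-1}$ to the other ratios, and note that $xe^{1-x}$ decreases for $x\ge1$. This gives
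$$|\det H|^2\le\alpha e^{1-\alpha}\Big(\frac S{(m-1)b}\Big)^{(m-1)b}\det(G^*AG).$$

Let $T'$ be the compression of $A$ to the range of $(W_1,\dots,W_{q-1})$. In the basis $(AG,\dots,A^{q-1}G)$ it is the block companion matrix of $\widehat P(x)/x$. In the basis $(W_1,\dots,W_{q-1})$ it is a principal submatrix of $BB^*$, so its eigenvalues lie in $[0,\theta]$ and sum to at most $S$. By concavity of $\log(1-x/\lambda)$,
$$\det\widehat P(\lambda)=\lambda^b\det(\lambda I-T')\ge\lambda^{qb}(1-\theta/\lambda)^{S/\theta}.$$
The last two displays and $\det(G^*AG)^{1/b}\le\operatorname{Tr}(G^*AG)/b$ give (3.3). ∎

#### 3.3.1 Structural bounds

Fix a real number $\kappa\in(k,l)$, and put
$$\beta=\frac k{\kappa-k},\qquad c=1+\beta,\qquad\mu=1+\sqrt\beta+\beta.$$
Let $t_*$ be the largest $t\ge0$ with $\Sigma(t)\ge\kappa t$. By concavity this inequality holds on all of $[0,t_*]$, with equality at $t_*$.

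For $i\le k$, let $\Omega^{(i)}$ be $\Omega$ with row $i$ set to zero. Define $\theta_j^{(i)}$ and $t_i$ from $\mathcal K(\Omega^{(i)})$ in the same way as $\theta_j$ and $t_*$. They do not depend on $\omega_i$. Since $\theta^{(i)}_j\le\lambda_j$, we have $\kappa t_i\le kt_i+\tau$, that is,
$$t_i\le\beta\tau/k.\tag{3.4}$$

**Theorem 3.5.** *We have $\Delta\le\sum_{i\le k}\Delta_i$, where*
$$\Delta_i=\lambda_i-\Phi_i(\min(t_*,\theta_1))-\kappa t_*/k.\tag{3.5}$$
*Fix $i$, and put $\lambda=\lambda_i$ and $a=\kappa t_i/(k\lambda)$. If $a\ge1$, then $\Delta_i\le0$. If $a<1$, put $\nu=1-t_i/\lambda$ and $v=\sqrt{a/(c\nu)}$. Then $0<1-v\le c(1-\sqrt a)$ and*
$$\Delta_i\le\lambda\nu\Big(\frac1{1+\nu z_i}-v^2\Big)\le c^2(1-\sqrt a)^2\frac\lambda{z_i}.\tag{3.6}$$

*Proof.* The first claim is Lemma 3.2 at $t=\min(t_*,\theta_1)$, where $\Sigma(t)=\kappa t_*$.

Since $\Phi_i$ is nonincreasing, $\Delta_i\le L(t_*)$, where $L(t)=\lambda-\Phi_i(t)-\kappa t/k$. For $t<\lambda$, a direct calculation gives
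$$L(t)=\Big(\frac1{\lambda-t}+\frac{z_i}\lambda\Big)^{-1}-\frac t\beta .$$
It follows that $L$ is decreasing on $[0,\infty)$.

Setting coordinate $i$ to zero is a linear map $x\mapsto x'$ from $\mathcal K(\Omega)$ onto $\mathcal K(\Omega^{(i)})$, and $\Theta(x)\ge\min(\Theta(x'),\lambda)$ when $x'\ne0$. Lifting subspaces in the max–min principle gives the first inequality below, and the second follows from it:
$$\theta_j\ge\min(\theta_j^{(i)},\lambda)\quad\text{for all }j,\qquad t_*\ge\min(t_i,\lambda).\tag{3.7}$$

If $a\ge1$, then $\kappa t_*/k\ge\lambda$, so $\Delta_i\le0$. If $a<1$, then $\Delta_i\le L(t_i)$, which is the middle term of (3.6). In this case $\nu\ge1/c$ and $1-v^2=(1-a)/\nu$. Also $\nu(1+v)=\nu+\sqrt{a\nu/c}\ge(1+\sqrt a)/c$. Hence $0<1-v\le c(1-\sqrt a)$. The last inequality in (3.6) now follows from $1/(1+x)\le v^2+(1-v)^2/x$. ∎

#### 3.3.2 Probabilistic bounds

Fix $i\le k$ and condition on all rows except $\omega_i$. Write $\mathbb E_i$ for the conditional expectation, and suppose $a<1$.

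*Removing the large harmonic Ritz values.* Let $r$ be the number of $\theta_j^{(i)}$ that exceed $t_i$. Maximality of $t_i$ gives $r<\kappa$, and the other values sum to $(\kappa-r)t_i$.

Let $x_1,\dots,x_r$ be the corresponding orthonormal eigenvectors of the compression of $A^{-1}$ to $\mathcal K(\Omega^{(i)})$. They satisfy $x_j^*x=\theta_j^{(i)}x_j^*A^{-1}x$ for all $x$ in that space. Thus each of $x_j^*A\Omega^{(i)},\dots,x_j^*A^q\Omega^{(i)}$ is a multiple of $x_j^*\Omega^{(i)}$.

Put $b=l-r$. Choose $Z\in\mathbb F^{l\times b}$ with orthonormal columns such that $x_j^*\Omega^{(i)}Z=0$ for $j\le r$, and let $G=\Omega^{(i)}Z$. Then $\mathcal K(G)$ is a subspace of $\mathcal K(\Omega^{(i)})$ orthogonal to $x_1,\dots,x_r$. In the notation of Lemma 3.3,
$$\theta\le t_i<\lambda,\qquad S\le(\kappa-r)t_i.\tag{3.8}$$

Let $P$ be given by that lemma. The columns of $P\circ(\Omega Z)$ lie in $\mathcal K(\Omega)$. Its $i$th row is $\omega_iZP(\lambda)$, and its other rows are those of $P\circ G$. In case (a) we get $z_i=\infty$ almost surely, so $\Delta_i\le0$. In case (b),
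$$z_i\ge\|\omega_iZP(\lambda)\|^2 .$$
Since $\omega_iZ$ is standard Gaussian in $\mathbb F^b$, Lemma 2.1 then applies to $z_i$.

Call the conditioned rows *active* if $a<1$ and case (b) holds. If they are not active, then $\Delta_i\le0$ almost surely. The estimates (3.9)–(3.12) below concern active rows.

*Bounding $\operatorname{Tr}(G^*AG)$.* Since $\Theta\le\theta$ on the range of $AG$, we have $G^*A^2G\preceq\theta\,G^*AG$. For $M>\theta/4$, the scalar inequality $x\le\min(x,M)+x^2/(4M)$ therefore gives
$$\operatorname{Tr}(G^*AG)\le\Big(1-\frac\theta{4M}\Big)^{-1}\Big(M\sum_{j\le k,\,j\ne i}\|\omega_j\|^2+\sum_{j>k}\lambda_j\|\omega_j\|^2\Big).\tag{3.9}$$
Take $M=(\beta+\sqrt\beta)\tau/(2k)$ and use (3.4). Then $\operatorname{Tr}(G^*AG)\le X$, where $X$ is a linear combination of the $\|\omega_j\|^2$, $j\ne i$. Its coefficients are deterministic and nonnegative, and their sum is at most
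$$\frac{2+2\sqrt\beta}{2+\sqrt\beta}\cdot\frac{2+\sqrt\beta+\beta}2\,\tau\le\mu\tau.$$
Consequently $\mathbb EX\le l\mu\tau$ and $\|X\|_{L^s}\le(l+2s)\mu\tau$.

By (3.8), $S/b\le\rho\,ak\lambda/l\le t_i$, where $\rho=\frac{(\kappa-r)l}{(l-r)\kappa}\le1$. Since $-\log(1-x)/x$ is increasing, the last factor in (3.3) is at most $\nu^{-2}\le c^2$. We obtain
$$\frac\lambda y\le\xi\,c^2\,\frac Xb\Big(\frac{ak}{(m-1)l}\Big)^{m-1},\qquad\xi=\rho^{m-1}(\alpha e^{1-\alpha})^{1/b}\le1.\tag{3.10}$$

*The case $p\ge3$.* Take $\kappa=l-d+1$, so that $b\ge d$ and $c^4\mu=R_d$. By (3.6), Lemma 2.1(a) and (3.10),
$$\big(\mathbb E_i(\Delta_i)_+^s\big)^{1/s}\le\frac{c^4g(a)X}{d(d-2s)},\qquad1\le s<d/2.\tag{3.11}$$
Use $g(a)\le l\varepsilon_q/k$, integrate over the other rows, and sum over $i$. This yields
$$\mathbb E\Delta\le\frac{l^2R_d}{d(d-2)}\,\varepsilon_q\tau,\qquad\|\Delta_+\|_{L^s}\le\frac{l(l+2s)R_d}{d(d-2s)}\,\varepsilon_q\tau.$$
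The choice $d=\lceil p/2\rceil+1$ gives $C_{k,p}=O((l/p)^7)$. For small $k/l$, the choice $p-d+1=\lceil k^{1/3}l^{2/3}\rceil$ gives $C_{k,p}=1+O((k/l)^{1/3})$.

*A bound for every $p\ge1$.* Take $\kappa=k+\frac12$, and put $u=\mathbb E_i[1/(1+\nu z_i)]$. By (3.6) and Lemma 2.1(c),
$$\mathbb E_i\Delta_i\le\lambda\nu(u-v^2)\le\frac{2\pi\lambda}y\,\frac{(1-u)(u-v^2)_+}{u^2}\le\frac{2\pi\lambda}y\,\frac{(1-v^2)^2}{4v^2}\le\frac{2\pi\lambda}y\,\frac{(1-v)^2}{v^2}.$$
Since $v^2\ge a/c$, inequality (3.10) gives
$$\mathbb E_i\Delta_i\le2\pi c^5\xi X\,g(a)/a.\tag{3.12}$$
We have $(1-x)x^{m-2}\le2/m$ on $[0,1]$, while $\max_x(1-x)x^{m-1}\ge1/(em)$. Hence $g(a)/a\le4e^2g(a_0)$, and $\mathbb E\Delta\le8\pi e^2l^2c^5\mu\,\varepsilon_q\tau$. Here $\beta=2k$, so the constant is $O(l^8)$. We take it as $C_{k,p}$ for $p=1,2$.

*The Chebyshev terms.* Let $\Omega_1$ consist of the first $k$ rows of $\Omega$, and let $x_i$ now denote column $i$ of $\Omega_1^\dagger$. The function $\phi(x)=\sqrt x\,T_{m-1}(\sqrt{x/\lambda_{k+1}})$ is a polynomial of degree $q$ with $\phi(0)=0$. Testing $z_i$ with the vector $\phi(A)\Omega x_i$ gives
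$$\Delta\le\sum_{i\le k}\lambda_i(1-h_i)\le\sum_{i\le k}\frac{\lambda_i}{z_i}\le T_{m-1}^{-2}(\gamma^{-1/2})\sum_{i\le k}\sum_{j>k}\lambda_j|\omega_jx_i|^2.\tag{3.13}$$
By independence, (2.2) and Lemma 2.1(a), the double sum has mean at most $k\tau/(p-1)$ and $L^s$ norm at most $k\tau(1+2s)/(p+1-2s)$.

Lemma 3.1 now gives Theorem 3.1. Together with Markov's inequality for $\Delta_+^s$, it gives Theorem 3.2. ∎

## 4 Sharpness of the bounds

This section proves Theorem 3.3. We first construct test matrices that give all the lower bounds, and then prove the two remaining upper bounds.

### 4.1 Test matrices

Let $a=a_\gamma$ and $\eta=ak/((m-1)l)$, so that $\eta\le\gamma/4$. For $j=1,\dots,q$, put
$$x_j=4\eta\cos^2\frac{j\pi}{m+1},\qquad\ell_j=\frac1{x_j}\prod_{i\ne j}\frac{1-x_i}{x_j-x_i}.$$
Then $0<x_j<\gamma$ and $\sum_jx_j=(m-1)\eta$. Every polynomial $P$ of degree at most $q$ with $P(0)=0$ satisfies $P(1)=\sum_j\ell_jP(x_j)$.

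Apply this to $P(x)=\sqrt x\,U_{m-1}(\sqrt{x/(4\eta)})$. Here $P(x_j)=(-1)^{j-1}\sqrt{x_j}$, and $\ell_j$ has sign $(-1)^{j-1}$. Therefore
$$\psi:=\sum_j|\ell_j|\sqrt{x_j}=U_{m-1}\Big(\frac1{2\sqrt\eta}\Big).$$
Define
$$A=\operatorname{diag}(I_k,\,x_1I_{n_1},\dots,x_qI_{n_q}),\qquad n_j=\Big\lceil\frac{l\psi\sqrt a}{1-\sqrt a}\cdot\frac{|\ell_j|}{\sqrt{x_j}}\Big\rceil+l+1,$$
and partition $\Omega$ accordingly into row blocks $G_0,G_1,\dots,G_q$.

Parametrizing vector polynomials by their values at the $x_j$ shows that
$$\mathcal K(\Omega)=\operatorname{range}\begin{pmatrix}Y\\ \operatorname{diag}(O_1,\dots,O_q)\end{pmatrix},$$
where $O_j=G_j(G_j^*G_j)^{-1/2}$ and $Y$ has the column blocks $\ell_jG_0(G_j^*G_j)^{-1/2}$. The leading diagonal block of $QQ^*$ is $I-(I+YY^*)^{-1}$. Each other diagonal block has rank at most $l$, and hence trace at most $l$. Thus
$$\Delta\ge\operatorname{Tr}(I+YY^*)^{-1}-l\sum_jx_j=\operatorname{Tr}(I+YY^*)^{-1}-ka.$$

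By (2.2) and Lemma 2.1(a),
$$\frac1k\,\mathbb E\|Y\|_F^2\le\sum_j\frac{l\,\ell_j^2}{n_j-l-1}\le\frac{1-\sqrt a}{\sqrt a}.$$
Jensen's inequality then gives $\mathbb E\Delta\ge k(\sqrt a-a)>0$. Since $l+2\le2l$, we also have
$$\tau=\sum_jn_jx_j\le\frac{l\psi^2\sqrt a}{1-\sqrt a}+2ka.$$
Using (2.1) and $\sqrt a\le1-1/m$, we conclude that
$$\frac1{\varepsilon^*}\le\frac\tau{\mathbb E\Delta}\le\frac{e^{-2(m-2)\eta}}{\varepsilon_q(\gamma)}+2(m-1).\tag{4.1}$$

Because $(m-1)/m^2\le1/4$, we have $2(m-1)\varepsilon_q(\gamma)\le k^2/(8l^2)$. This proves the lower bounds in (i) and (ii). For fixed $k,l,\gamma$ and large $q$, we have $\gamma\ge\gamma_0$, and then $(m-2)\eta\to k/l$ and $m\varepsilon_q\to0$. So (4.1) also gives $\liminf\varepsilon^*/\varepsilon_q\ge e^{2k/l}$.

Since $\varepsilon^*>0$, Lemma 3.1 shows that the supremum for the log-determinant is at most $\varepsilon^*$. Replacing $A$ by $\sigma A$ and letting $\sigma\downarrow0$ shows that it is at least $\varepsilon^*$.

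### 4.2 Large gaps

For $\gamma\ge\gamma_0$, the upper bounds in (i) and (ii) follow from (3.1). Now let $\gamma<\gamma_0$ and $p\ge3$. Then
$$\varepsilon_q(\gamma)=\frac kl(1-\sqrt{a_\gamma})^2(\gamma/4)^{m-1},\qquad(m-1)\gamma/4\le k/l.$$
Return to the notation of Section 3.3, with $\kappa=l-d+1$ for the $d$ that attains $C_{k,p}$. For each $i$, split according to the value of $a$.

By (3.11) and monotonicity of $g$, the events $a\le a_\gamma$ contribute at most $C_{k,p}\,\varepsilon_q(\gamma)\tau$ to $\sum_i\mathbb E\Delta_i$.

On the event $a>a_\gamma$, Theorem 3.5 gives $\Delta_i\le c^2(1-\sqrt{a_\gamma})^2\lambda_i/z_i$. By (3.13) and (2.1), these events contribute at most
$$c^2(1-\sqrt{a_\gamma})^2\,\frac{k\tau}{p-1}\cdot\frac{4l^2}{p^2}\Big(\frac\gamma4\Big)^{m-1}=\frac{4c^2l^3}{p^2(p-1)}\,\varepsilon_q(\gamma)\tau\le4C_{k,p}\,\varepsilon_q(\gamma)\tau.$$
The last step uses $c\ge l/p$ and $d(d-2)\le p(p-1)$. This proves (i).

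### 4.3 Large depth

It remains to prove the upper bound in (iii). Fix $k$ and $l$, take $\kappa=k+\frac12$, and put $\zeta=m^{-1/4}$ with $m$ large. All error terms below are uniform in $A$ and in the conditioned rows. For each $i$, call active rows *critical* if
$$a>1-\zeta^2\qquad\text{and}\qquad\theta_1^{(i)}\le\zeta t_i .$$

*Rows that are active but not critical.* At least one of the following holds.

- $a\le1-\zeta^2$. Then $g(a)/a\le e^2m^2e^{-(m-2)/\sqrt m}g(a_0)=o(\varepsilon_q)$.
- $r\ge1$. Then $\rho\le\frac{(\kappa-1)l}{(l-1)\kappa}<1$, so $\xi=o(1)$.
- $r=0$ and $\theta_1^{(i)}>\zeta t_i$. Then $\theta=\theta_1^{(i)}$ and $S=\kappa t_i$. So $\alpha\ge(m-1)l\zeta/(4\kappa)\to\infty$, and again $\xi=o(1)$.

In each case (3.12) gives $\mathbb E_i\Delta_i\le o(\varepsilon_q)X$. These rows contribute $o(\varepsilon_q)\tau$ to $\mathbb E\Delta_i$.

*Critical rows.* Here $r=0$, $b=l$ and $S=\kappa t_i=ak\lambda$. By (3.7), $t_*\ge t_i$ and $\theta_j\ge\theta_j^{(i)}$ for all $j$. There are two possibilities for $\omega_i$.

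- If $\theta_1\le2\zeta t_i$, then $\Phi_i(\min(t_*,\theta_1))\ge(1-2\zeta)^2\lambda h_i$ and $\kappa t_*/k\ge a\lambda$.
- If $\theta_1>2\zeta t_i$, then $\kappa t_*\ge\Sigma(t_i)\ge(\kappa+\zeta)t_i$. Hence $\kappa t_*/k\ge a\lambda+\lambda/\sigma$, where $\sigma=2\kappa/\zeta$.

Since $\min(h_i,1/\sigma)\ge z_i/(1+\sigma z_i)$, definition (3.5) and Lemma 2.1(b) give
$$\mathbb E_i\Delta_i\le\lambda\big[1-a-(1-2\zeta)^2\bar y\big],\qquad\bar y=\frac{ly}{1+3\sigma ly}.$$
If the right side is positive, then $\bar y=O(\zeta^2)$, and so $\bar y=ly(1-3\sigma\bar y)=(1-O(\zeta))\,ly$. For $x>0$ we have
$$1-a-x\le\frac{(1-a)^2}{4x}\le\frac{(1-\sqrt a)^2}{x}.$$
Therefore, whatever the sign of that right side,
$$\mathbb E_i\Delta_i\le(1+o(1))\,\frac{(1-\sqrt a)^2}l\cdot\frac\lambda y .$$

In (3.3) we now have $\theta/\lambda\le\zeta$ and $S/\lambda\le k$, so its last factor is at most $e^{2k/l}+o(1)$. Thus
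$$\mathbb E_i\Delta_i\le(e^{2k/l}+o(1))\,\frac{g(a_0)}{l^2}\operatorname{Tr}(G^*AG).$$
By (3.4), $\theta\le2\zeta\tau$. Taking $M=\sqrt\zeta\,\tau$ in (3.9) bounds $\operatorname{Tr}(G^*AG)$ by a nonnegative random variable with mean $(1+o(1))\,l\tau$. The critical rows therefore contribute at most $(e^{2k/l}+o(1))\,\varepsilon_q\tau/k$ to $\mathbb E\Delta_i$.

Summing over $i$ gives $\limsup\varepsilon^*/\varepsilon_q\le e^{2k/l}$. Finally $\varepsilon_q\sim(em)^{-1}(k/(ml))^m$, which completes the proof of Theorem 3.3. ∎

## 5 Concluding remarks

The excess error of the block Krylov trace and log-determinant estimators decays like $q^{-1}(k/(2ql))^{2q}$ in the worst case, with no gap assumption and no dependence on the order of the matrix. For $p\ge\max(k,3)$, Theorem 3.3 determines the best possible excess within an absolute constant at every depth and gap. For every $p\ge1$ it gives the exact constant as the depth grows.

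Several questions remain. The explicit constant $C_{k,p}$ is large when $p\ll k$, and Theorem 3.3(iii) shows that it is pessimistic at large depth. We do not know whether an absolute constant suffices in (3.1) for all $q\ge2$, and our proof does not cover $l\le k$. The lower bounds concern Algorithm 1 and use matrices whose order grows rapidly with $q$. They do not exclude better bounds for a fixed order or for other algorithms.
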